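# Multi-Class Classification: The Price of Linear Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mirror descent needs the multi-class hinge loss to be convex in the parameter, which is usually ensured by taking linear scores. We show that convexity allows more, and measure what linearity loses. Even with the best features, norm and distance-generating function, replacing a convex Euclidean model by a linear one multiplies the risk bound by $\Theta(\sqrt{\ln k})$ in the worst case, where $k$ is the number of classes. If the replacement is a kernel model, a constant $B$ in the bound becomes $B^{2-o(1)}$ for three classes and $B^{\Theta(\ln B)}$ for every fixed $k\ge5$.

## 1 Introduction

Most multi-class classifiers assign a score to each of $k$ classes and predict the class with the largest one. When the hinge loss of the scores (Crammer and Singer 2001) is convex in the parameter, stochastic mirror descent has excess risk at most $L/\sqrt n$ after $n$ examples. The constant $L$ depends on the scores and on the geometry of the parameter set.

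Reshetova (2016) studies how the choice of geometry affects the growth of $L$ with $k$, and Lei et al. (2019) give related uniform convergence bounds. Both use scores that are linear in the parameter. Reshetova gives a reason: the risk has to be convex under an unknown distribution, and this is said to require linearity.

We ask whether it does. Adding one nonlinear function to all the scores changes nothing, so the meaningful question is quantitative. *If a convex model solves a problem with constant $B$, how large must the constant of a linear model for the same problem be?* We take the convex model to be Euclidean, so that it is trained by ordinary stochastic gradient descent. The linear model may use any features of the instance and the label. The answers are as follows.

| Linear model | Classes | Worst-case constant |
|---|---|---|
| any geometry | all $k\ge2$ | $\Theta(B\sqrt{\ln k})$ |
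| kernel | $k=2$ | $\Theta(B)$ |
| kernel | $k=3$ | $B^2$, up to a factor $O(\ln^4B)$ |
| kernel | fixed $k\ge5$ | $B^{\Theta(\ln B)}$ |
| kernel | $k\to\infty$, $B$ fixed | $k^{\Theta(1)}$ |

We do not determine the kernel constant for $k=4$, or the exponent in the last row. The lower bounds concern the constant $L$ and the hinge risk attainable at a given $L$. They are not sample complexity bounds for arbitrary algorithms.

The closest earlier result is for two classes. Chornomaz et al. (2024) show that an exact reduction to stochastic convex optimization yields a representation by halfspaces with one more dimension. Our results show that the margin version of this principle fails from three classes on. Daniely et al. (2012) compare one-vs-all, all-pairs, tree and argmax classifiers, but over a fixed feature space.

Lower bounds valid for all features go back to Ben-David et al. (2002) in the binary case. Those nearest to our five-class bound concern the intersection of two majorities, which has logarithmic threshold degree (Sherstov 2013) and gives matrices of quasi-polynomial sign-rank (Bun et al. 2021). They do not apply directly, because an argmax represents an intersection at no cost, through the scores $(0,-z_1,-z_2)$. Our general kernel upper bounds adapt constructions of Klivans and Servedio (2008) and Beygelzimer et al. (2019).

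Section 2 defines the quantities to be compared. Section 3 constructs nonlinear convex models and relates these quantities to risk bounds. Section 4 treats linear models in an arbitrary geometry, and Section 5 treats kernel models.

## 2 Preliminaries

Let $\mathcal X$ be a finite set of instances and $[k]=\{1,\dots,k\}$ the set of classes, $k\ge2$. A *model* consists of a compact convex set $\mathcal W$ in a finite-dimensional normed space, a continuous 1-strongly convex function $\psi$ on $\mathcal W$, and real scores $f(x,y,w)$. Its margin and loss are
$$m(x,y,w)=f(x,y,w)-\max_{j\ne y}f(x,j,w),\qquad \ell(x,y,w)=\max\{0,1-m(x,y,w)\}.$$
The model is

- *convex* if every $\ell(x,y,\cdot)$ is convex and Lipschitz;
- *linear* if every $f(x,y,\cdot)$ is affine;
- *Euclidean* if $\mathcal W=\{\|w\|_2\le R\}$ with $R>0$ and $\psi=\frac12\|w\|_2^2$.

Euclidean linear models are the kernel models, with an arbitrary kernel on $\mathcal X\times[k]$ and arbitrary offsets.

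Let $G$ be the largest Lipschitz constant of the losses, and let $U^2=\max\psi-\min\psi$. The *cost* of the model is $L=\sqrt2\,UG$, which is $RG$ in the Euclidean case. For a convex model and any distribution, let $F(w)=\mathbb E\,\ell(x,y,w)$. The averaged iterate of stochastic mirror descent satisfies (Nemirovski et al. 2009; Reshetova 2016)
$$\mathbb E F(w^{(n)})\le\min_{\mathcal W}F+\frac{L}{\sqrt n}.\tag{1}$$

A *task* is a finite set $\mathcal X$ with a family $\mathcal H$ of maps from nonempty subsets of $\mathcal X$ to $[k]$. Partial maps express the usual margin assumption. A model *fits* the task if each $h\in\mathcal H$ has a parameter $w_h$ with $\ell(x,h(x),w_h)=0$ on the domain of $h$. Define
$$\Lambda(k,B)=\sup_{\mathcal H}\ \inf\{\text{cost of a linear model that fits }\mathcal H\},$$
where the supremum is over tasks fitted by a convex Euclidean model of cost at most $B$. Define $\Lambda_2(k,B)\ge\Lambda(k,B)$ in the same way, allowing only Euclidean linear models.

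Throughout, $c$ and $C$ are positive absolute constants, and $B$ exceeds a sufficiently large absolute constant. We rescale a convex Euclidean model of cost at most $B$ so that $R=B$ and $G\le1$.

**Lemma 1.** *In a linear model all differences $f(x,y,\cdot)-f(x,j,\cdot)$ are $2G$-Lipschitz. Without changing the losses, one may assume that $f(x,y,w)=\langle a(x,y),w\rangle+b(x,y)$ with $\|a(x,y)\|_*\le2G$.*

*Proof.* The first claim follows from the identity
$$\max_jf(x,j,w)-f(x,y,w)=\max\{0,\ell(x,y,w)-1\}.\tag{2}$$
For the second, subtract $f(x,1,w)$ from all scores and extend from the affine hull of $\mathcal W$ by the Hahn–Banach theorem. ∎

**Lemma 2.** *Let a convex Euclidean model of cost at most $B$ fit $\mathcal H$. For each $x$ there are 1-Lipschitz affine functions $g_{yj}=-g_{jy}$, $y\ne j$, such that $|g_{yj}(0)|\le B$, and $g_{yj}(w_h)\ge1$ whenever $h(x)=y$.*

*Proof.* The sets $Z_y=\{w:\ell(x,y,w)=0\}$ are compact and convex. On $Z_y$ we have $\ell(x,j,\cdot)\ge2$, so $Z_y$ and $Z_j$ are at distance at least 2. If both are nonempty, let $g_{yj}$ be the signed distance to the hyperplane bisecting a nearest pair of points. Otherwise a constant $\pm1$ will do. ∎

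## 3 Oracle inequalities

By (2), class $y$ has a maximal score exactly where $\ell(x,y,\cdot)\le1$. In a convex model each class therefore wins on a convex set of parameters. Conversely, every partition of space into convex cells comes from scores with a convex loss. The reason is the classical convexity of the signed distance (Hiriart-Urruty 1979).

**Lemma 3.** *Let at least two closed convex sets $C_y$, with nonempty and pairwise disjoint interiors, cover a normed space $\mathbb R^r$. For the scores $\phi_y(z)=-\operatorname{dist}(z,C_y)$, the margin of every class is concave and 1-Lipschitz.*

*Proof.* If $z\notin C_y$, another cell contains $z$, so the margin of $y$ is $-\operatorname{dist}(z,C_y)$. If $z\in C_y$, the margin is the distance from $z$ to $\bigcup_{j\ne y}C_j$. This union is the complement of the interior of $C_y$, so the margin is the radius of the largest ball about $z$ inside $C_y$. By the separation theorem, in both cases the margin equals
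$$\inf_{\|a\|_*=1}\Big(\sup_{v\in C_y}\langle a,v\rangle-\langle a,z\rangle\Big).$$
This is an infimum of 1-Lipschitz affine functions. ∎

A class without a cell can be given the score $-1$. Its loss is then constant, and the other losses do not change.

Call a nonconstant map $\tau:\{\pm1\}^r\to[k]$ a *subcube rule* if each nonempty fibre has the form $\tau^{-1}(y)=\{s:s_i=\sigma_{yi}\text{ for }i\in S_y\}$. Apply Lemma 3 to the cones $C_y=\{z:\sigma_{yi}z_i\ge0\text{ for }i\in S_y\}$ with the $\ell_\infty$ norm. Then substitute an affine map $z=z(x,w)$ whose coordinates are 1-Lipschitz in $w$. The result is a convex model with $G\le1$ and
$$\ell(x,y,w)=\max\Big\{0,\ 1-\min_{i\in S_y}\sigma_{yi}z_i(x,w)\Big\}.\tag{3}$$
The class $\tau(\operatorname{sign}z)$ has zero loss whenever all $|z_i|\ge1$. Losses of the form (3) were used for label trees by Bengio et al. (2010) and for orthants by Ramaswamy et al. (2018).

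**Examples**

1. *First hit.* Here $r\le k-1$, and $\tau(s)$ is the first index $i$ with $s_i=+1$, or $r+1$ if there is none.
2. *Pinwheel.* Here $r=3$, and classes $1,\dots,5$ have the fibres
$$(+,-,*),\quad(*,+,-),\quad(-,*,+),\quad(+,+,+),\quad(-,-,-).$$
No coordinate is fixed in all five fibres, so they are not the leaves of a decision tree.

The next statement explains what $\Lambda$ and $\Lambda_2$ mean for learning. Constant scores have risk 1, so a risk bound of 1 or more says nothing.

**Corollary 1.** *Let $0<K<\Lambda(k,B)$. There is a task with the following properties.*

1. *One convex Euclidean model has $\mathbb EF(w^{(n)})\le B/\sqrt n$ for every distribution labelled by some $h\in\mathcal H$.*
2. *Every linear model, of any cost $L$, has $\min F\ge1-2L/K$ for one of these distributions. For that distribution the right side of (1) is at least 1 whenever $n\le K^2/4$.*

*The same holds for kernel models if $0<K<\Lambda_2(k,B)$.*

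*Proof.* Take a task from the definition of $\Lambda$ that has no linear fit of cost at most $K$. The first claim is (1). Given a linear model, put
$$1-\delta=\max_h\,\min_w\,\max_{x\in\operatorname{dom}h}\ell(x,h(x),w).$$
If $\delta>0$, the scores $f/\delta$ fit the task, with cost at most $2L/\delta$ by Lemma 1. Hence $\delta\le2L/K$. The minimax theorem, applied to the maximizing $h$, gives the distribution. The kernel case is identical. ∎

## 4 Arbitrary geometry

A suitable geometry makes linear scores nearly as good as convex ones, but no geometry removes a factor $\sqrt{\ln k}$.

**Theorem 1.** *For all $k\ge2$,*
$$cB\sqrt{\ln k}\le\Lambda(k,B)\le3B\sqrt{\ln 2k}\qquad\text{and}\qquad\Lambda_2(k,B)\ge cBk^{1/3}.$$

*Proof of the upper bound.* We use the Gaussian perturbation from PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002). With the functions of Lemma 2, let
$$V_{x,y}=\{v:g_{yj}(v)>0\text{ for all }j\ne y\}.$$
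For fixed $x$ these sets are disjoint. Put $\sigma^2=1/(2\ln2k)$, $\mu_h=N(w_h,\sigma^2I)$ and $\mu_0=N(0,\sigma^2I)$. Then $\mathrm{KL}(\mu_h\|\mu_0)\le B^2\ln2k$, and
$$\mu_h(V_{x,h(x)})\ge1-\tfrac k2e^{-1/(2\sigma^2)}=\tfrac34.$$

Regard these measures as probability vectors on the non-null atoms of the finite algebra generated by all the $V_{x,y}$. This does not increase the divergence. Let $\mathcal W$ be the convex hull of the $\mu_h$, with the $\ell_1$ norm and the 1-strongly convex function $\psi=\mathrm{KL}(\cdot\|\mu_0)$. The linear scores $f(x,y,\mu)=2\mu(V_{x,y})$ fit the task, with $G\le2$ and $U^2\le B^2\ln2k$. ∎

*Proof of the lower bounds.* Put $p=\lfloor B^2/4\rfloor-1$, and take a finite set of *items* large enough for the constructions below. An instance is a list $x=(x_1,\dots,x_k)$ of distinct items. For a set $A$ of $p+1$ items, let $h_A(x)$ be the first position $i$ with $x_i\in A$, when there is one.

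The first-hit rule with $z_i=w_{x_i}-1$, $i<k$, fits this task at $w=2\cdot\mathbf 1_A$. Its cost is $2\sqrt{p+1}\le B$. Let a linear model of cost $L$ fit the task with parameters $w_A$. Normalize it as in Lemma 1, and put $\lambda=4L/\sqrt p$.

*Step 1: symmetrization.* Take one copy of $\mathcal W$ for each permutation $\pi$ of the items. Give the product the root-mean-square norm and the average of the functions $\psi$. Use the scores $\operatorname{avg}_\pi f(\pi x,y,w_\pi)$, and replace $w_A$ by $(w_{\pi A})_\pi$.

This preserves the fit, strong convexity, $U$, and the bound $2G$ on the gradients of the scores. In the Euclidean case the norm stays Euclidean and $\|w_A\|\le R$. The score of $y$ at $(x,w_A)$ now depends only on $y$ and on $I=\{i:x_i\in A\}$. Denote it by $\varphi_y(I)$.

For any $n$ gradients $a_t$ of scores and independent random signs $\epsilon_t$, the Rademacher bound of Kakade et al. (2008) states that
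$$\mathbb E\max_{w\in\mathcal W}\sum_{t=1}^n\epsilon_t\langle a_t,w\rangle\le2GU\sqrt{2n}=2L\sqrt n.$$
Say that $n$ pairs $(x^t,y_t)$ are *shattered with gap $\alpha$* if there are levels $\theta_t$ such that, for every sign vector $\epsilon$, some $w$ has $\epsilon_t(f(x^t,y_t,w)-\theta_t)\ge\alpha/2$ for all $t$. Summing over $t$ and averaging over $\epsilon$ then gives
$$\alpha\sqrt n\le4L=\lambda\sqrt p.\tag{4}$$

*Step 2: one score reacts to many other positions.* Fix $i\ne j$ and take $p$ disjoint lists. The set $A$ can meet each list at position $i$ or at position $j$, independently, with its last item outside all the lists. So (4) gives $|\varphi_j(\{i\})-\varphi_j(\{j\})|\le\lambda$. With $c_i=\varphi_i(\{i\})$, it follows that
$$c_i\ge1+\varphi_j(\{i\})\ge1+c_j-\lambda.$$
Hence $\lambda\ge1$, and all the $c_i$ lie in an interval of length $\lambda-1$. So there is a set $J$ of at least $k/(2\lambda)$ positions on which the $c_i$ differ by at most $1/2$.

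Put $\delta_{ij}=\varphi_i(\{i,j\})-c_i$. For $i<j$ in $J$, the fit gives $\delta_{ij}-\delta_{ji}\ge1/2$, so one of $|\delta_{ij}|$ and $|\delta_{ji}|$ is at least $1/4$. By counting, there are a position $i$, a sign $\eta$ and a set $T\subseteq J\setminus\{i\}$ of size at least $(|J|-1)/4$ such that
$$\eta\,\delta_{ij}\ge\tfrac14\quad(j\in T),\qquad k\le2\lambda(4|T|+1).\tag{5}$$
It remains to bound $|T|$. We may assume that $T$ is nonempty.

*Step 3: any geometry.* We use a binary encoding, as in the separation of the graph and Natarajan dimensions (Daniely et al. 2015). Choose $q$ with $2^{q-1}\le|T|<2^q$. Take an item $*$ and items $(t,v)$ for $t\in[p]$, $v\in\{0,1\}^q$.

For $t\in[p]$ and $l\in[q]$, form a list $x^{t,l}$. It has $*$ at position $i$, the items $(t,v)$ with $v_l=1$ at positions in $T$, and fresh items elsewhere. Let $A=\{*\}\cup\{(t,v^t):t\in[p]\}$. The score of class $i$ on $x^{t,l}$ is $c_i$ if $v^t_l=0$, and is $c_i+\delta_{ij}$ for some $j\in T$ if $v^t_l=1$.

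Thus $pq$ pairs are shattered with gap $1/4$, and (4) gives $q\le16\lambda^2$. By (5),
$$k\le10\lambda\,2^{16\lambda^2}\le2^{20\lambda^2},$$
so $L\ge cB\sqrt{\ln k}$.

*Step 4: Euclidean geometry.* Take $*$ and items $(t,j,\epsilon)$ for $t\in[p]$, $j\in T$, $\epsilon=\pm1$. For $\xi\in\{\pm1\}^T$, let $x^{t,\xi}$ have $*$ at position $i$, the item $(t,j,\xi_j)$ at each $j\in T$, and fresh items elsewhere. Let $A=\{*\}\cup\{(t,j_t,\epsilon_t):t\in[p]\}$. The score of class $i$ on $x^{t,\xi}$ is $c_i+\delta_{ij_t}\mathbf 1[\xi_{j_t}=\epsilon_t]$.

For uniform $\xi$, put $a_{tj}=\mathbb E_\xi\,\xi_j\,a(x^{t,\xi},i)$, and define $b_{tj}$ from the offsets in the same way. Bessel's inequality gives $\sum_j\|a_{tj}\|^2\le4G^2$. Multiplying the score by $\eta\epsilon_t\xi_{j_t}$ and averaging over $\xi$ gives
$$\eta\epsilon_t\big(\langle a_{tj_t},w_A\rangle+b_{tj_t}\big)=\eta\,\delta_{ij_t}/2\ge1/8.$$
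Sum over $t$ and average over independent uniform $j_t$ and $\epsilon_t$. The offsets vanish, and
$$\frac p8\le R\,\mathbb E\Big\|\sum_t\epsilon_ta_{tj_t}\Big\|\le2L\sqrt{\frac p{|T|}}.$$
So $|T|\le16\lambda^2$, and (5) gives $k\le130\lambda^3$. Hence $L\ge cBk^{1/3}$. ∎

## 5 Euclidean geometry

For a function $\Gamma(h,x,y)$, let $\|\Gamma\|_\circ$ be the infimum of $\max\|\Phi\|\cdot\max\|\Psi\|$ over Euclidean factorizations $\Gamma=\langle\Phi(h),\Psi(x,y)\rangle$. This is the usual factorization norm. It is subadditive by direct sums and submultiplicative by tensor products.

The next bound uses the polynomials of Klivans and Servedio (2008), which build on Newman (1964) and Beigel et al. (1995).

**Theorem 2.** *For all $k\ge2$,*
$$\Lambda_2(k,B)\le\min\big\{k^{C\sqrt B},\ \exp(Ck\ln k\,\ln^2B)\big\}.$$

*Proof.* Put $\beta=1/(2B)$. Let $t_1,\dots,t_{k-1}$ be the numbers $\beta g_{yj}(w_h)$, $j\ne y$, from Lemma 2. As functions of $(h,x,y)$, they satisfy $\|t_j\|_\circ\le1$. If $h(x)=y$, all of them lie in $[\beta,1]$. If $h(x)$ is another class, one of them lies in $[-1,-\beta]$.

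Suppose that polynomials $p,q$ satisfy $q\ge1$ and $p^2\le q^2/(4k)$ on $[\beta,1]$, and $|p|\ge|q|$ on $[-1,-\beta]$. Then
$$\Gamma=\frac12\prod_jq(t_j)^2-\sum_jp(t_j)^2\prod_{l\ne j}q(t_l)^2$$
is at least $1/4$ for the correct class and at most $0$ for the others. So $4\Gamma$ gives a kernel fit, of cost at most $8\|\Gamma\|_\circ\le8k|p|_1^2|q|_1^{2k}$. Here $|\cdot|_1$ is the sum of the absolute values of the coefficients.

For the first bound, take $q=1$ and $p(t)=T_d(1+\beta-t)/T_d(1+2\beta)$, where $T_d$ is the Chebyshev polynomial. Since $T_d(1+2\beta)\ge\frac12(1+2\sqrt\beta)^d$, some $d=O(\sqrt B\ln k)$ suffices. Also $|p|_1\le C^d$.

For the second, take
$$p(t)=\prod_{i=0}^{\lceil\log_22B\rceil}(1-2^it)^s,\qquad q(t)=p(-t),\qquad s=\lceil\log_94k\rceil.$$
For $t\in[\beta,1]$, each ratio $|1-2^it|/(1+2^it)$ is at most 1, and one with $2^it\in[1,2]$ is at most $1/3$. The conditions follow, and $|p|_1=|q|_1\le\exp(Cs\ln^2B)$. ∎

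For lower bounds we turn an arbitrary kernel into polynomials, in the spirit of the pattern matrix method (Sherstov 2011). From now on, put
$$M=6\Lambda_2(k,B)+2,\qquad D=\lceil\log_28M\rceil,\qquad\gamma=2/B.$$

**Lemma 4.** *For every subcube rule $\tau:\{\pm1\}^r\to[k]$ there are real polynomials $Q_1,\dots,Q_k$ of degree at most $D$ such that*

1. *$|Q_y(z)|\le M$ for $z\in\mathbb C^r$ with $\|z\|_2\le1$;*
2. *$Q_y(z)-Q_j(z)\ge1/4$ for $z\in\mathbb R^r$ with $\|z\|_1\le1/2$ and all $|z_i|\ge\gamma$, where $y=\tau(\operatorname{sign}z)$ and $j\ne y$.*

*Proof.* Fix a large $d$. An instance is $x=(x^1,\dots,x^d)$ with $x^l\in\{\pm1\}^r$. For $u\in\{\pm1\}^d$, let $\zeta=\frac1d\sum_lu_lx^l$, and define $h_u(x)=\tau(\operatorname{sign}\zeta)$ when all $|\zeta_i|\ge1/B$. Model (3) with $z(x,w)=d^{-1/2}\sum_lw_lx^l$ fits this task at $w=Bu/\sqrt d$, with cost at most $B$. Hence a kernel model of cost $L<\Lambda_2(k,B)+1/6$ fits it, with some parameters $w_u$.

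By Lemma 1, we may assume that the linear parts of its scores are at most $2L$ in absolute value. Shift the offsets so that $\max_yb(x,y)=0$. The top score is then at least $-2L$. Raise every offset below $-4L-1$ to that value. A raised score is at most $-2L-1$, so the fit is preserved. The scores now have factorization norm at most $6L+1<M$, and we can write
$$f(x,y,w_u)=\langle\Phi(u),\Psi(x,y)\rangle,\qquad\|\Phi\|\le1,\quad\|\Psi\|\le M.$$

For independent uniform $u$ and $x$, define the polynomial
$$P_y(z)=\mathbb E\Big[f(x,y,w_u)\prod_{l=1}^d\big(1+u_l\,z\cdot x^l\big)\Big].$$
For real $z$ with $\|z\|_1\le1$, the product is a probability density under which the vectors $u_lx^l$ are independent with mean $z$. If all $|z_i|\ge\gamma$, Hoeffding's inequality shows that $h_u(x)=\tau(\operatorname{sign}z)$ except with probability at most $\varepsilon=2re^{-d/(2B^2)}$. For $z,y,j$ as in claim 2, this gives
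$$P_y(z)-P_j(z)\ge1-(2M+1)\varepsilon.$$
Since $M$ does not depend on $d$, we can choose $d$ so that the right side is at least $1/2$.

Next expand the product. With $\widehat\Phi(S)=\mathbb E_u\Phi(u)\prod_{l\in S}u_l$ and $\chi_S(x)=\prod_{l\in S}(z\cdot x^l)$,
$$P_y(z)=\sum_{S\subseteq[d]}\big\langle\widehat\Phi(S),\ \mathbb E_x\Psi(x,y)\chi_S(x)\big\rangle.$$
The term indexed by $S$ is homogeneous of degree $|S|$ in $z$. For complex $z$ with $\|z\|_2\le1$, the functions $\chi_S$ are orthogonal and have norm at most 1. By the Cauchy–Schwarz and Bessel inequalities, the absolute values of the terms then sum to at most $M$.

Let $Q_y$ consist of the terms with $|S|\le D$. Claim 1 follows. For $\|z\|_1\le1/2$, homogeneity gives $|P_y-Q_y|\le2^{-D}M\le1/8$, which proves claim 2. ∎

We apply the lemma to the pinwheel. The proof finds a scale at which each score difference is dominated by a single monomial, as in the Wiman–Valiron method (Hayman 1974). At that scale, three of the scores would have to beat one another in a cycle.

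**Theorem 3.** *For all $k\ge5$, $\Lambda_2(k,B)\ge\exp(c\ln^2B)$. Hence $\Lambda_2(k,B)=B^{\Theta(\ln B)}$ for every fixed $k\ge5$.*

*Proof.* Take the polynomials of Lemma 4 for the pinwheel, and put
$$\Delta_1=Q_1-Q_2,\qquad\Delta_2=Q_2-Q_3,\qquad\Delta_3=Q_3-Q_1.$$
Let $H=\ln(B/12)$. For $t\in[0,H]^3$, claim 2 of the lemma applies at all eight points
$$z=\tfrac16\big(s_1e^{-t_1},s_2e^{-t_2},s_3e^{-t_3}\big),\qquad s\in\{\pm1\}^3.\tag{6}$$

For each $\Delta\in\{\Delta_1,\Delta_2,\Delta_3\}$, write $\Delta(v/6)=\sum_\alpha c_\alpha v^\alpha$ and define
$$\mu(t)=\max_\alpha\big(\ln|c_\alpha|-\alpha\cdot t\big).$$
This function is convex and nonincreasing in each coordinate. Cauchy's estimate gives $|c_\alpha|\le2M$. At one of the points (6) we have $|\Delta|\ge1/4$, and there are at most $(D+1)^3$ monomials. So the oscillation of $\mu$ on $[0,H]^3$ is at most $\ln(8M(D+1)^3)\le4D$.

*Step 1: choosing the scale.* Let $N=\lfloor H/10\rfloor-1$, and consider the grid $\{H/2+5j:1\le j\le N\}^3$. By convexity, a first difference $\mu(t+5e_i)-\mu(t)$ within $[H/2,H]^3$ lies in $[-40D/H,0]$. The second differences
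$$\mu(t+5e_i)+\mu(t-5e_i)-2\mu(t)$$
are nonnegative. Along a grid line in direction $e_i$ they telescope to at most $40D/H$.

There are nine second differences at each grid point, one for each polynomial and direction. Their sum has average at most $360D/(HN)$ over the grid. Suppose that $D\le HN/360$. Then at some grid point $t$ all nine are at most 1.

*Step 2: one monomial dominates.* Fix $\Delta$, and let $\alpha^*$ attain $\mu(t)$. We have $\mu(t\mp5e_i)\ge\mu(t)\pm5\alpha_i^*$, so Step 1 gives $\mu(t\pm5e_i)\le\mu(t)+1\mp5\alpha_i^*$. Comparing with the term of any $\alpha$ at $t\pm5e_i$, we obtain
$$\ln|c_\alpha|-\alpha\cdot t\le\mu(t)+1-5\|\alpha-\alpha^*\|_\infty.$$
Since $\sum_{n\ge1}(2n+1)^3e^{1-5n}<1$, the monomial $\alpha^*$ outweighs all the others together at the points (6). There the sign of $\Delta$ has the form $\pm\prod_{i\in S}s_i$ for a fixed set $S$.

*Step 3: the cycle.* The difference $\Delta_1$ is positive on $(+,-,*)$, so its set $S$ omits 3. It is negative on $(*,+,-)$, so $S$ omits 1. Therefore $\operatorname{sign}\Delta_1=-s_2$. In the same way, $\operatorname{sign}\Delta_2=-s_3$ and $\operatorname{sign}\Delta_3=-s_1$.

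At $s=(+,+,+)$ all three differences are negative, although they sum to zero. This contradiction shows that $D>HN/360\ge c\ln^2B$, which proves the lower bound. Theorem 2 gives the matching upper bound. ∎

With two or three classes the price is polynomial.

**Theorem 4.** *We have $cB\le\Lambda_2(2,B)\le B$ and $\Lambda_2(3,B)\le128B^2$. For all $k\ge3$, $\Lambda_2(k,B)\ge cB^2/\ln^4B$.*

*Proof.* For $k=2$, use Theorem 1 and the scores $(g_{12},0)$ from Lemma 2.

*Upper bound for $k=3$.* Put $w_h'=(1-\frac1{2B})w_h$. It suffices to find, for each $x$, affine scores with 2-Lipschitz differences and margin at least $1/(64B)$ at the points $w_h'$. If some class, say 3, never has zero loss at $x$, the scores $(g_{12},-g_{12},0)$ from Lemma 2 will do.

Otherwise consider the compact convex sets $C_y=\{w:\ell(x,y,w)\le1\}$, which cover $\mathcal W$. Each has nonempty interior. On that interior $\ell(x,y,\cdot)<1$ by convexity, so $y$ is the only winner there. The interiors are thus disjoint, and we can choose new affine functions $g_{yj}=-g_{jy}$ with unit gradients and $g_{yj}\ge0$ on $C_y$. If $h(x)=y$, the ball of radius $1/2$ about $w_h'$ lies in $C_y$, so $g_{yj}(w_h')\ge1/2$.

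Suppose first that the three sets share an interior point of $\mathcal W$. The functions $g_{12},g_{23},g_{31}$ vanish there, and are never all negative nearby. By Gordan's theorem,
$$\lambda_1g_{12}+\lambda_2g_{23}+\lambda_3g_{31}=0$$
for some probability vector $\lambda$. The gradients are unit vectors, so each $\lambda_i\le1/2$. After a cyclic relabelling, $\lambda_2,\lambda_3\ge1/4$. With $\epsilon=1/(32B)$, take the scores $(\epsilon g_{12}-\lambda_3g_{31},\ \lambda_2g_{23},\ 0)$. Their cyclic differences are
$$(\lambda_1+\epsilon)g_{12},\qquad\lambda_2g_{23},\qquad\lambda_3g_{31}-\epsilon g_{12}.$$
Since $|g_{12}|\le2B$ on $\mathcal W$, the margin is at least $\epsilon/2$.

Now suppose that there is no such point. Three compact convex sets that meet pairwise and have a convex union have a common point (Klee 1951). Applying this inside smaller concentric balls shows that two of the sets, say $C_1$ and $C_3$, do not meet in $\operatorname{int}\mathcal W$.

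The connected set $\{g_{12}>0\}\cap\operatorname{int}\mathcal W$ misses $C_2$ and meets $C_1$, so it misses $C_3$. Likewise $\{g_{32}>0\}\cap\operatorname{int}\mathcal W$ misses $C_1$. The scores $(g_{12},0,g_{32})$ therefore have margin at least $1/2$.

*Lower bound.* We may assume that $M\le B^3$. Then $D=O(\ln B)$ and $\theta:=64\gamma D^2\le1$. Let a univariate polynomial $p$ of degree at most $D$ satisfy $|p|\le K$ on $[\gamma,1/4]$ or on $[-1/4,-\gamma]$. Markov's inequality bounds its $j$th derivative on that interval by $(16D^2)^jK$. Taylor's formula then gives
$$|p(\gamma)-p(-\gamma)|\le(e^{32\gamma D^2}-1)K\le\theta K.\tag{7}$$

Apply Lemma 4 to the first-hit rule with $r=2$, and put $p_y(s)=(Q_y-Q_1)(-\gamma,s)$. For $s\in[\gamma,1/4]$, the polynomial $Q_2-Q_1$ is positive at $(-\gamma,s)$ and negative at $(\gamma,s)$. So (7), in the first variable, gives $|p_2|\le2M\theta$ on $[\gamma,1/4]$. Similarly $|p_3|\le2M\theta$ on $[-1/4,-\gamma]$. Applying (7) again, to $p_2$ and to $p_3$, gives
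$$\tfrac12\le(p_2-p_3)(\gamma)-(p_2-p_3)(-\gamma)\le4M\theta^2.$$
Thus $M\ge cB^2/\ln^4B$. ∎

For four classes, Theorems 2 and 4 place $\Lambda_2(4,B)$ between $cB^2/\ln^4B$ and $B^{C\ln B}$. We do not know whether it is polynomial.

This gap closes if the convex model may use any surrogate loss. By this we mean nonnegative convex Lipschitz losses with $\ell(x,y,\cdot)+\ell(x,j,\cdot)\ge2$ for $y\ne j$, a condition that the hinge loss satisfies. Lemma 2 holds unchanged, and so do the upper bounds of Theorems 1 and 2. The proof of Theorem 3 never uses the fit on classes 4 and 5, so we may leave $h_u$ undefined there and discard those classes. For general surrogates, the kernel constant is therefore $\Theta(B)$ for $k=2$ and $B^{\Theta(\ln B)}$ for every fixed $k\ge3$.
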